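\documentclass[a4paper, 12pt]{article}

\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{}{,}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[margin=1in]{geometry}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assum}{Assumption}
\newtheorem{defn}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbf{P}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\by}{\bar{y}}
\newcommand{\wh}{\widehat}
\newcommand{\heta}{\widehat{\eta}}
\newcommand{\ept}{\epsilon_T}
\newcommand{\sstt}{\sigma^2_{t,T}}
\newcommand{\bal}{\operatorname{bal}}

\title{A short proof of consistency for multiscale and multilevel
segmentation of Gaussian time series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{center}
\textbf{Abstract}
\end{center}

We give a short proof of the consistency theorem of Cho and Fryzlewicz for
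binary segmentation of a Gaussian multiplicative sequence with summable
correlations and finitely many well-separated breakpoints. The proof covers
their whole range of thresholds and attains their error bound. It replaces the
analysis of the noiseless CUSUM curve by one elementary inequality, which holds
at the maximiser of the CUSUM statistic of any sequence of numbers. Two
requirements on the tuning of the algorithm are made explicit: the minimum
segment length must be small enough, and the balance constant large enough,
not to exclude the true breakpoints. An example shows that the statement fails
without a condition on that constant. We also deduce the companion theorem for
Locally Stationary Wavelet processes, for Daubechies wavelets and a slowly
growing number of scales.

\vspace{10pt}
\noindent\textbf{keywords:} binary segmentation, breakpoint detection, CUSUM
statistic, locally stationary wavelet model, wavelet periodogram.

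\section{Introduction}
\label{sec:introduction}

Binary segmentation cuts a data sequence where the absolute CUSUM statistic is
largest, provided that it exceeds a threshold, and then treats the two parts in
the same way. Each step fits a single breakpoint to data which may contain
several. The main task in a consistency proof is to explain why the cut
nevertheless falls close to one of them.

Early consistency results are due to \citet{vostrikova1981},
\citet{venkatraman1992} and \citet{bai1997}. Venkatraman showed that the CUSUM
curve of the noiseless signal peaks at a breakpoint, and estimated how fast it
falls away from the peak. \citet{cho2012}, referred to below as CF, carried this
argument over to correlated multiplicative sequences, and from there to the
wavelet periodograms of a nonstationary time series. Their proof has six
lemmas. It draws on Venkatraman's Lemmas 2.2 and 2.3 and on the case analysis
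inside the proof of his Lemma 2.6. Sharper rates, which we do not pursue, are
stated in \citet{fryzlewicz2014} and \citet{cho2015}, and \citet{wang2021} treat
covariance matrices. The proofs known to us all locate the peak of the
noiseless criterion first and then show that the noise cannot move it far. The
recent account in \citet{fryzlewicz2026} also bases consistency on
Venkatraman's result.

Our aim is to prove the theorems of CF without studying the noiseless curve.
Suppose that the absolute CUSUM statistic of $n$ arbitrary numbers attains its
maximum $D$ at $b$. We show that, for any $a<b<a'$ in their range,
\begin{equation}
\label{eq:idea}
\bigl|\,\text{mean over }(a,b]-\text{mean over }(b,a']\,\bigr|
\;\ge\; D\,(a'-a)\,n^{-3/2}.
\end{equation}
If $b$ lies deep inside a stationary segment, take $a$ and $a'$ at the two ends
of that segment. The left side is then only noise, so $D$ is below the
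threshold. This one argument locates the accepted cuts and also shows that the
recursion stops. It makes no use of the signal outside the segment in question.

The geometry behind (\ref{eq:idea}) has precedents. \citet{cho2011} describe the
CUSUM maximiser in terms of a tube around the partial sums. \citet{romano2023}
and \citet{pishchagina2023} use, for fast computation, the fact that it lies on
the convex hull of the partial sums. Inequality (\ref{eq:idea}) is a
quantitative form of that fact, and it comes from the concavity of the CUSUM
weight, which also underlies Venkatraman's result. We have not seen it used to
prove consistency. The induction over the recursion and the tail bound for
Gaussian quadratic forms are standard.

One point in the statement of CF needs care. Their algorithm considers only cuts
which are balanced up to a constant $c$, while their proof treats the true
breakpoints as available cuts. We state this as a hypothesis on $c$. Under
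their assumptions it holds for every sufficiently large $c$, and
Section~\ref{sec:parameters} shows that some such hypothesis is necessary.

Section~\ref{sec:lsw} recalls the time series model.
Section~\ref{sec:second} describes the algorithm and states the results. The
main result is Theorem~\ref{thm:one}, whose entire proof is in
Appendix~\ref{app:one}. Appendix~\ref{app:two} applies the same argument to
wavelet periodograms.

\section{Locally stationary wavelet time series}
\label{sec:lsw}

This section is needed only for Theorem~\ref{thm:two}. Throughout the paper,
time runs over $1,\ldots,T$, the interval $(a,b]$ is the set of integers
$a+1,\ldots,b$, and $C$ is a positive constant which may change from line to
line.

As in \citet{nason2000}, let $\psi_i=(\psi_{i,k})_k$, $i=-1,-2,\ldots$, be the
discrete non-decimated wavelets generated by a Daubechies filter with $g$
vanishing moments; $g=1$ gives the Haar wavelets. Each $\psi_i$ has unit norm and
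support length $\mathcal{L}_i=O(2^{|i|})$.

\begin{defn}
\label{def:lsw}
A Gaussian Locally Stationary Wavelet (LSW) process is an array
\begin{equation}
\label{eq:lsw}
X_{t,T}=\sum_{i\le-1}\sum_{k\in\mathbb{Z}}W_i(k/T)\,\psi_{i,t-k}\,\xi_{i,k},
\end{equation}
where the $\xi_{i,k}$ are independent standard normal variables and the $W_i$
are step functions on $[0,1]$, taken left-continuous and extended as constants
on either side. The spectrum $S_i=W_i^2$ satisfies $\sum_iS_i(z)<\infty$ for all
$z$, and the total jump sizes $L_i$ of the $S_i$ satisfy
$\sum_{|i|\le\log_2T}2^{|i|}L_i=O(\log T)$.
\end{defn}

\begin{assum}
\label{assum:one}
There are only finitely many points $0<z_1<\cdots<z_B<1$ at which some $S_i$
jumps.
\end{assum}

The breakpoints of the process are $\nu_p=\lfloor z_pT\rfloor$. They are
estimated from the wavelet periodograms
\[
I^{(i)}_{t,T}=\Bigl(\sum_uX_{u,T}\,\psi_{i,u-t}\Bigr)^2,\qquad i=-1,\ldots,-I^*,
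\]
where the data are continued beyond $T$ periodically or by zeros. Put
\[
\Psi_{i,j}(h)=\sum_u\psi_{i,u}\psi_{j,u+h},\qquad
A_{i,j}=\sum_h\Psi_{i,i}(h)\Psi_{j,j}(h),\qquad
\beta_i(z)=\sum_jA_{i,j}S_j(z).
\]
The step function $\beta_i(t/T)$ approximates $\E I^{(i)}_{t,T}$, and its
breakpoints are among the $\nu_p$.

\section{Binary segmentation algorithm}
\label{sec:second}

\subsection{Generic multiplicative model}
\label{sec:multiplicative}

CF model a single periodogram sequence as
\begin{equation}
\label{eq:generic}
y_t=Y^2_{t,T}=\sstt\,Z^2_{t,T},\qquad t=1,\ldots,T.
\end{equation}
Behind it is a step function $\sigma^2(z)$ with a finite number $N$ of jumps,
which does not grow with $T$. Its breakpoints
$0=\eta_0<\eta_1<\cdots<\eta_{N+1}=T$ are such that $\sigma^2(t/T)$ is constant
on each segment $(\eta_p,\eta_{p+1}]$. The following conditions are part of the
model.

\begin{itemize}
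\item[(i)] The function $\sigma^2(z)$ is bounded above and away from zero. The
deterministic sequence $\sstt$ is constant on each
$(\eta_p+\ell_T,\eta_{p+1}-\ell_T]$, and
\[
T^{-1}\sum_{t=1}^T|\sstt-\sigma^2(t/T)|^2=o(1/\log T).
\]
\item[(ii)] The $Z_{t,T}$ are jointly Gaussian with mean zero and variance one,
and
\[
\rho:=\sum_{h\in\mathbb{Z}}\sup_{t,T}|\operatorname{cor}(Z_{t,T},Z_{t+h,T})|<\infty.
\]
\end{itemize}

In CF the transition length $\ell_T$ is of order $2^{I*}$, which is taken to be
of smaller order than the rate $\ept$ of Theorem~\ref{thm:one}. We allow any
$\ell_T=O(\ept)$.

\subsection{Algorithm}
\label{sec:algorithm}

Write $\by(a,b]$ for the average of $y_t$ over $(a,b]$. For $s<b<e$, the CUSUM
statistic, the threshold and the balance of the cut are
\begin{gather*}
\Y^b_{s,e}=\sqrt{\frac{(b-s)(e-b)}{e-s}}\,\bigl(\by(s,b]-\by(b,e]\bigr),\qquad
\zeta_{s,e}=\tau T^{\theta}\sqrt{\log T}\;\by(s,e],\\
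\bal(s,b,e)=\max\left\{\sqrt{\frac{b-s}{e-b}},\sqrt{\frac{e-b}{b-s}}\right\},
\end{gather*}
where $\tau>0$ is fixed. Call $b$ \emph{admissible} for $(s,e]$ if $s<b<e$ and
$\bal(s,b,e)\le c$. In this notation the algorithm of CF starts from
$(s,e]=(0,T]$ and runs as follows.

\begin{description}
\item[Step 1] Choose an admissible $b$ with the largest $|\Y^b_{s,e}|$, breaking
ties in any way.
\item[Step 2] If there is no admissible point, or if
$|\Y^b_{s,e}|\le\zeta_{s,e}$, stop on $(s,e]$. Otherwise accept $b$.
\item[Step 3] If $\max(b-s,e-b)<\Delta_T$, stop on $(s,e]$. Otherwise apply
Steps 1--3 to $(s,b]$ and to $(b,e]$.
\end{description}

The accepted points $\heta_1<\cdots<\heta_{\wh N}$ are the detected breakpoints.

\subsubsection{Post-processing within a sequence}
\label{sec:within}

Set $\heta_0=0$ and $\heta_{\wh N+1}=T$. The test of Step 2 is repeated with
$(s,b,e)=(\heta_{p-1},\heta_p,\heta_{p+1})$. A point which fails is deleted, and
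this continues until all remaining points pass.

\subsection{Consistency of detected breakpoints}
\label{sec:consistency}

Let $\delta_T$ be the length of the shortest segment. Let $\kappa_T$ be the
largest value of $\bal(\eta_i,\eta_j,\eta_k)$ over $0\le i<j<k\le N+1$, with
$\kappa_T=1$ if $N=0$. The first assumption below is that of CF. The second
concerns only the tuning of the algorithm, and is discussed in
Section~\ref{sec:parameters}.

\begin{assum}
\label{assum:two}
(a) $\delta_T\ge CT^{\Theta}$ with $\Theta\in(7/8,1]$, and
$\theta\in(5/4-\Theta,\Theta-1/2)$.

\noindent(b) There is a constant $c_*$ such that
$\bal(\eta_{p-1},\eta_p,\eta_{p+1})\le c_*$ for $1\le p\le N$.
\end{assum}

\begin{assum}
\label{assum:three}
For some $\gamma>0$ and all large $T$, we have $\kappa_T\le(1-\gamma)c$ and
$\Delta_T\le\delta_T/2$.
\end{assum}

\begin{thm}
\label{thm:one}
Put $\ept=T^{5/2-2\Theta}\log T$. Let $y_t$ follow model (\ref{eq:generic}) with
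$\ell_T=O(\ept)$, and let every jump of $\sigma^2(z)$ have size at least $m>0$.
Let $c$ be fixed and let Assumptions \ref{assum:two} and \ref{assum:three} hold.
Then, with or without the post-processing of Section~\ref{sec:within},
\[
\pr\left\{\wh N=N;\ |\heta_p-\eta_p|\le C\ept,\ 1\le p\le N\right\}\to1
\qquad\text{as }T\to\infty.
\]
The bound $C\ept$ can be replaced by $2\lceil\ell_T+\sqrt T\rceil$.
\end{thm}

\subsubsection{Post-processing across the scales}
\label{sec:across}

For an LSW process, the procedure above is run on $I^{(i)}_{t,T}$ for each
$i=-1,\ldots,-I^*$. Estimates from different scales are grouped together when
they lie within $\Lambda_T=\lfloor\ept/2\rfloor$ of each other. Let $i_0$ be the
finest of the scales having the largest number of estimates. If every other
estimate is at distance less than $\Lambda_T$ from one at scale $i_0$, the
estimates at scale $i_0$ are returned. Otherwise each group returns its member
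from the finest scale. Denote the output by $\wh\nu_1<\cdots<\wh\nu_{\wh B}$.

\begin{thm}
\label{thm:two}
Let $X_{t,T}$ be as in Definition~\ref{def:lsw} and satisfy
Assumption~\ref{assum:one}. Let $c$ be fixed, and let Assumptions
\ref{assum:two} and \ref{assum:three} hold with the $\nu_p$ in place of the
$\eta_p$. Suppose that $1/M_i\le\beta_i\le M_i$ and that every jump of $\beta_i$
has size at least $1/M_i$, for constants $M_i$. Let $I^*\to\infty$ slowly enough
that $I^*=o(\log T)$ and $\max_{|i|\le I^*}M_i=T^{o(1)}$. Then
\[
\pr\left\{\wh B=B;\ |\wh\nu_p-\nu_p|\le2\lceil\sqrt T\rceil,\ 1\le p\le B\right\}\to1.
\]
In particular the same holds with the larger bound $C\ept$.
\end{thm}

\subsection{Choice of $c$, $\Delta_T$ and $I^*$}
\label{sec:parameters}

Under Assumption~\ref{assum:two}(b), any two segment lengths have ratio at most
$c_*^{2N}$. Hence
\begin{equation}
\label{eq:linear}
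\kappa_T^2\le T/\delta_T\le(N+1)c_*^{2N}.
\end{equation}
Assumption~\ref{assum:three} therefore holds for every $c>\sqrt{N+1}\,c_*^N$ and
every $\Delta_T=o(T)$. This includes the choices $\Delta_T=C\ept$ and
$\Delta_T=C\sqrt T$ of CF. An upper bound on $\Delta_T$ is clearly needed, as
$\Delta_T=T$ permits only one cut.

A condition on $c$ is needed too, and it is not enough to take $c=c_*$. Given
$c>1$, let $N=2$, $\eta_1=\lceil T/(c^2+2)\rceil$ and $\eta_2=T-\eta_1$. For
large $T$ these satisfy Assumption~\ref{assum:two} with $\Theta=1$ and $c_*=c$.
Every point admissible for $(0,T]$ is at least $T/(c^2+1)$ from both ends, so
its distance from both breakpoints is of order $T$. Whatever the data, the
algorithm of Section~\ref{sec:algorithm} either detects nothing or accepts a
point far from every breakpoint.

If the $M_i$ are bounded, Theorem~\ref{thm:two} allows the rate
$I^*=O(\log\log T)$ used in the proofs of CF. In general it allows every
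sufficiently slow rate. We do not analyse the data-driven choice of $I^*$ which
CF suggest for practical use.

Finally, our argument does not depend on (\ref{eq:linear}). If $c$ may grow with
$T$, it also covers a growing number of unevenly spaced breakpoints.

\begin{prop}
\label{prop:one}
Let $y_t=\sstt Z_{t,T}^2$ with $Z_{t,T}$ as in (ii). Let $\sstt$ be exactly
piecewise constant in $t$, with any number $N=N_T$ of breakpoints. Suppose that
its values and jump sizes are bounded above and away from zero uniformly in $T$,
and that Assumption~\ref{assum:two}(a) holds. If $c=T^{1/8}$ and
$\Delta_T\le\delta_T/2$, then the conclusion of Theorem~\ref{thm:one} holds with
the bound $2\lceil\sqrt T\rceil$.
\end{prop}

\appendix

\section{The proof of Theorem \ref{thm:one}}
\label{app:one}

Lemma~\ref{lem:one} contains inequality (\ref{eq:idea}). Lemma~\ref{lem:two}
deduces that the algorithm succeeds on any sequence whose sums over intervals
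are close to their target values. Both are deterministic.
Lemma~\ref{lem:three} bounds these sums in the Gaussian model.

\begin{lem}
\label{lem:one}
Let $y_t$ be real numbers, $s\le a<b<a'\le e$ and $n=e-s$. Suppose that
$|\Y^x_{s,e}|\le D$ for each $x\in\{a,b,a'\}\setminus\{s,e\}$, and put
$\Gamma=|\by(a,b]-\by(b,a']|$. Then
\begin{itemize}
\item[(i)] $\Gamma\le2D\sqrt n/\min(b-a,a'-b)$;
\item[(ii)] if $|\Y^b_{s,e}|=D$, then $\Gamma\ge D(a'-a)n^{-3/2}$.
\end{itemize}
\end{lem}

\noindent\textbf{Proof.}
Put $S(x)=\sum_{s<t\le x}(y_t-\by(s,e])$ and $q(x)=(x-s)(e-x)/n\le n/4$. Then
$S(x)=\sqrt{q(x)}\,\Y^x_{s,e}$ for $s<x<e$, and $S(s)=S(e)=0$. Thus
$|S|\le D\sqrt q$ at $a$, $b$ and $a'$. Also $\Gamma=|G(S)|$, where
\[
G(f)=\frac{f(b)-f(a)}{b-a}-\frac{f(a')-f(b)}{a'-b}.
\]
Since $|S|\le D\sqrt n/2$ at the three points, (i) follows.

For (ii), change the sign of $y$ if necessary so that $S(b)=D\sqrt{q(b)}$. The
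parabola
\[
P(x)=D\,\frac{q(x)+q(b)}{2\sqrt{q(b)}}\;\ge\;D\sqrt{q(x)}
\]
equals $S$ at $b$ and is at least $S$ at $a$ and $a'$. Therefore
$G(S)\ge G(P)$. As $G$ vanishes on affine functions and $G(-x^2)=a'-a$,
\[
G(P)=\frac{D(a'-a)}{2n\sqrt{q(b)}}\ge D(a'-a)n^{-3/2}.
\tag*{$\square$}
\]

\medskip
Write $u\ll v$ if $u/v=O(T^{-\alpha})$ for some $\alpha>0$. This relation is
unaffected by factors $T^{o(1)}$. Let $\delta\in[CT^\Theta,T]$ be a lower bound
for the segment lengths, and put $U=\delta T^{\theta-1/2}$. The restrictions on
$\theta$ in Assumption~\ref{assum:two}(a) give
\begin{equation}
\label{eq:rates}
T^{3/4}\ll U\ll\delta,\qquad T^{\theta}\ll\delta/\sqrt T.
\end{equation}

\begin{lem}
\label{lem:two}
Assume (\ref{eq:rates}), $\kappa_T\le(1-\gamma)c$ and $\Delta_T\le\delta/2$, where
$N$ and $c$ may depend on $T$. Let $1\le\lambda=T^{o(1)}$, and let an integer $r$
and a number $H$ satisfy $\sqrt T\le r\le H$ and $c^2H\ll U$. Suppose that there
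are levels $v_0,\ldots,v_N$ such that, for all $p$ and all intervals
$J\subset(0,T]$,
\begin{itemize}
\item[(a)] $1/\lambda\le v_p\le\lambda$, and $|v_p-v_{p-1}|\ge1/\lambda$ if $p\ge1$;
\item[(b)] $|\sum_{t\in J}(y_t-v_p)|\le\lambda\sqrt{|J|}$ if
$J\subset(\eta_p+r,\eta_{p+1}-r]$;
\item[(c)] $|\sum_{t\in J}(y_t-v_p)|\le H$ if
$J\subset(\eta_p-2r,\eta_{p+1}+2r]$.
\end{itemize}
Then for $T\ge T_0$ we have $\wh N=N$ and $|\heta_p-\eta_p|\le2r$ for all $p$, and
the post-processing deletes nothing. Here $T_0$ does not depend on the $y_t$,
$v_p$ or $\eta_p$.
\end{lem}

\noindent\textbf{Proof.}
Say that $x$ is \emph{near} $\eta_p$ if $|x-\eta_p|\le2r$, where
$0\le p\le N+1$. We have $c\ge1$ and $c^2r\le c^2H\ll\delta$, so points near
different $\eta_p$ are at least $\delta/2$ apart. By (c),
\begin{equation}
\label{eq:mean}
|\by(x,x']-v_p|\le2H/\delta\le1/(4\lambda)
\qquad\text{if $x$ is near $\eta_p$ and $x'$ is near $\eta_{p+1}$.}
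\end{equation}
By (a), it follows that
\begin{equation}
\label{eq:jump}
|\by(x,x']-\by(x',x'']|\ge1/(2\lambda)
\qquad\text{if $x,x',x''$ are near $\eta_{p-1},\eta_p,\eta_{p+1}$.}
\end{equation}

Call $(s,e]$ an \emph{$(i,k)$-interval} if $s$ is near $\eta_i$, $e$ is near
$\eta_k$ and $i<k$. Such an interval, of length $n$, has two properties.

First, $\zeta_{s,e}=T^{\theta+o(1)}$ uniformly. Indeed, cutting at
$\eta_{i+1},\ldots,\eta_{k-1}$ and using (\ref{eq:mean}) gives
$1/(2\lambda)\le\by(s,e]\le2\lambda$.

Second, a point $x$ near $\eta_j$ is admissible if and only if $i<j<k$. If
$i<j<k$, then $\bal(s,x,e)\le\kappa_T(1+O(r/\delta))\le c$. Conversely, an
admissible point is at distance at least $n/(2c^2)>4r$ from both $s$ and $e$.

\medskip
\emph{Every accepted point is near a new breakpoint.}
Let $b$ be accepted on an $(i,k)$-interval $(s,e]$, and suppose that it is near no
$\eta_j$. Then $\eta_p+2r<b<\eta_{p+1}-2r$ for some $p$ with $i\le p<k$. Set
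\[
a=\begin{cases}s,&p=i,\\ \eta_p+r,&p>i,\end{cases}
\qquad
a'=\begin{cases}e,&p+1=k,\\ \eta_{p+1}-r,&p+1<k.\end{cases}
\]
Each of $a,a'$ is an endpoint or is admissible, and $a'-a\ge\delta/2$. So
Lemma~\ref{lem:one}(ii) applies with $D=|\Y^b_{s,e}|>\zeta_{s,e}$, and gives
\begin{equation}
\label{eq:lower}
n\,|\by(a,b]-\by(b,a']|\ge\frac{\delta\,\zeta_{s,e}}{2\sqrt T}=U\,T^{o(1)}.
\end{equation}
If $p=i$, then $b-a\ge n/(2c^2)$ and (c) applies to $(a,b]$. If $p>i$, then
$b-a>r\ge\sqrt T$ and (b) applies. In either case
\[
n\,|\by(a,b]-v_p|\le\max\{2c^2H,\ \lambda T^{3/4}\}\ll U.
\]
The same bound holds for $(b,a']$, which contradicts (\ref{eq:lower}).

Hence $b$ is near some $\eta_j$, and $i<j<k$ because $b$ is admissible. The two
parts are an $(i,j)$-interval and a $(j,k)$-interval. Their lengths are at least
$\delta/2\ge\Delta_T$, so both are examined. As $(0,T]$ is a $(0,N+1)$-interval,
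induction shows that the algorithm ends with a partition of $(0,T]$ into
$(i,k)$-intervals on which no point is accepted.

\medskip
\emph{No breakpoint is missed.}
Suppose that one of these final intervals $(s,e]$ has $k\ge i+2$, and let $D$ be
the maximum of $|\Y^x_{s,e}|$ over admissible $x$. Take $a=s$ and
$b=\eta_{i+1}$. Take $a'=e$ if $k=i+2$, and $a'=\eta_{i+2}$ otherwise. Then
(\ref{eq:jump}) and Lemma~\ref{lem:one}(i) give
$1/(2\lambda)\le4D\sqrt T/\delta$. By (\ref{eq:rates}) this forces
$D>\zeta_{s,e}$, a contradiction. So $k=i+1$ for every final interval, which means
that $\wh N=N$ and that $\heta_p$ is near $\eta_p$ for each $p$.

Finally, by (\ref{eq:jump}), each statistic in the post-processing has absolute
value at least $\sqrt{\delta/4}/(2\lambda)\ge\delta/(4\lambda\sqrt T)$. By
(\ref{eq:rates}) it exceeds its threshold. \hfill$\square$

\begin{lem}
\label{lem:three}
Let $(w_1,\ldots,w_T)$ be a centred Gaussian vector whose covariance matrix has
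spectral norm at most $K$. With probability at least $1-3/T$, every interval
$J\subset(0,T]$ satisfies
\[
\Bigl|\sum_{t\in J}(w_t^2-\E w_t^2)\Bigr|\le12K\sqrt{|J|}\,\log T.
\]
\end{lem}

\noindent\textbf{Proof.}
Let $n=|J|$. By diagonalisation the sum has the law of
$Q=\sum_{l=1}^n\mu_l(\xi_l^2-1)$, with $0\le\mu_l\le K$ and independent standard
normal $\xi_l$. For $|u|\le1/4$,
\[
\log\E e^{u(\xi_l^2-1)}=-u-\tfrac12\log(1-2u)\le2u^2.
\]
Hence $\E\exp\{\pm Q/(4K\sqrt n)\}\le e^{1/8}$. By Markov's inequality the bound
fails for $J$ with probability at most $2e^{1/8}T^{-3}\le3T^{-3}$, and there are
at most $T^2$ intervals. \hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:one}.}
We apply Lemma~\ref{lem:two} with
\[
\delta=\delta_T,\qquad\lambda=\log^2T,\qquad
r=\lceil\ell_T+\sqrt T\rceil=O(\ept),\qquad H=8\lambda\sqrt{rT}.
\]
By (\ref{eq:linear}), $\delta$ is of order $T$, so $U$ is of order
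$T^{\theta+1/2}$. Since $\theta>5/4-\Theta$, we have
$c^2H\le T^{7/4-\Theta+o(1)}\ll U$.

Let $v_p$ be the constant value of $\sstt$ on $(\eta_p+r,\eta_{p+1}-r]$. This
interval has length of order $T$. By model condition (i), $v_p$ therefore differs
by $o(1)$ from the value of $\sigma^2(t/T)$ there, and (a) holds for large $T$.

Put $w_t=\sigma_{t,T}Z_{t,T}$ on these intervals and $w_t=0$ elsewhere. The
spectral norm of its covariance matrix is at most the largest absolute row sum,
which is at most $\rho\max_pv_p=O(1)$. So Lemma~\ref{lem:three} gives (b) with
probability tending to one.

Let $R$ be the set of the $O(r)$ times within $2r$ of some $\eta_p$. Condition (i)
implies $\sum_t\sigma^4_{t,T}=O(T)$, so $\E\sum_{t\in R}y_t=O(\sqrt{rT})$ by the
Cauchy--Schwarz inequality. Thus $\sum_{t\in R}y_t\le\lambda\sqrt{rT}$ with
probability tending to one. An interval in (c) consists of an interval as in (b),
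possibly empty, and at most $6r$ points of $R$. The sum in (c) is then at most
$\lambda\sqrt T+\lambda\sqrt{rT}+6r\lambda\le H$ in absolute value, and
Lemma~\ref{lem:two} gives the theorem. \hfill$\square$

\medskip
For the other two results, let $f_t=v_p$ on $(\eta_p,\eta_{p+1}]$, and suppose
that (a) holds and that
\begin{equation}
\label{eq:all}
\Bigl|\sum_{t\in J}(y_t-f_t)\Bigr|\le\lambda\sqrt{|J|}
\qquad\text{for every interval }J\subset(0,T].
\end{equation}
Then (b) and (c) hold with $r=\lceil\sqrt T\rceil$ and $H=5\lambda r$. By
(\ref{eq:rates}), $c^2H\ll U$ whenever $c=O(T^{1/8})$.

\medskip
\noindent\textbf{Proof of Proposition \ref{prop:one}.}
Take $f_t=\sstt$ and $\lambda=\log^2T$. Then (a) holds for large $T$, and
Lemma~\ref{lem:three} gives (\ref{eq:all}) with probability tending to one. Also
$\kappa_T^2\le T/\delta_T=o(c^2)$. So Lemma~\ref{lem:two} applies with
$\delta=\delta_T$. \hfill$\square$

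\section{The proof of Theorem \ref{thm:two}}
\label{app:two}

Coarse scales of the process can make $\E I^{(i)}_{t,T}$ vary slightly even far
from the breakpoints. We therefore verify (\ref{eq:all}) directly instead of
appealing to model condition (i). This needs one estimate for the Fourier
transforms $\wh\psi_j$ of the wavelets.

\begin{lem}
\label{lem:four}
$\sup_\omega|\wh\psi_i(\omega)\wh\psi_j(\omega)|^2\le2^{(2g+1)|i|-|j|}$ for all
$i,j\le-1$.
\end{lem}

\noindent\textbf{Proof.}
By the construction of the wavelets \citep[Chapter 6]{daubechies1992},
\begin{gather*}
|\wh\psi_j(\omega)|^2=2^{|j|}\,|m_0(2^{|j|-1}\omega+\pi)|^2
\prod_{l=0}^{|j|-2}|m_0(2^l\omega)|^2,\\
|m_0(\omega)|^2=\cos^{2g}(\omega/2)\sum_{k=0}^{g-1}\binom{g-1+k}{k}
\sin^{2k}(\omega/2)\le1.
\end{gather*}
The sum over $k$ is at most $\binom{2g-1}{g}\le4^{g-1}$. By the double-angle
formula, $|\sin(\omega/2)\prod_{l=0}^{|j|-2}\cos(2^l\omega/2)|\le2^{1-|j|}$.
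Hence
\[
\sin^{2g}(\omega/2)\,|\wh\psi_j(\omega)|^2
\le2^{|j|}\,4^{(g-1)(|j|-1)}\,4^{-g(|j|-1)}=4\cdot2^{-|j|}.
\]
Bounding the product over $l$ by one instead, and using
$|\sin kx|\le k|\sin x|$, we get
\[
|\wh\psi_i(\omega)|^2\le2^{|i|}\,4^{g-1}\sin^{2g}(2^{|i|-1}\omega/2)
\le\tfrac14\,2^{(2g+1)|i|}\sin^{2g}(\omega/2).
\]
The two bounds together prove the lemma. \hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:two}.}
Put $s_j=\sup_zS_j(z)$ and $K=2^{(2g+2)I^*}=T^{o(1)}$. By
Assumption~\ref{assum:one}, $\sum_js_j<\infty$ and $L_j\le Bs_j$. For
$|i|\le I^*$ let
\[
w_t=\sum_{j,k}W_j(k/T)\,\Psi_{i,j}(t-k)\,\xi_{j,k}
\]
be the wavelet coefficient at scale $i$ of the process (\ref{eq:lsw}) defined on
all of $\mathbb{Z}$. Then $I^{(i)}_{t,T}=w_t^2$ except at fewer than
$\mathcal{L}_i$ boundary times, at which both have mean $O(\mathcal{L}_i)$. By
Markov's inequality, with probability tending to one,
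$\sum_t|I^{(i)}_{t,T}-w_t^2|\le K\log T$ for all $|i|\le I^*$.

The Fourier transform of $\Psi_{i,j}$ has modulus $|\wh\psi_i\wh\psi_j|$. By
Parseval's identity and Lemma~\ref{lem:four}, every unit vector $(u_t)$ satisfies
\[
\operatorname{var}\Bigl(\sum_tu_tw_t\Bigr)
\le\sum_js_j\sum_k\Bigl(\sum_tu_t\Psi_{i,j}(t-k)\Bigr)^2\le CK.
\]
For the same reasons, $\sum_h\Psi_{i,j}(h)^2=A_{i,j}\le2^{(2g+1)|i|-|j|}$. Now
$\E w_t^2=\sum_{j,h}S_j((t-h)/T)\Psi_{i,j}(h)^2$, and $\Psi_{i,j}(h)=0$ for
$|h|>\mathcal{L}_i+\mathcal{L}_j$. Since
$\sum_t|S_j((t-h)/T)-S_j(t/T)|\le|h|L_j$, we obtain
\[
\sum_t|\E w_t^2-\beta_i(t/T)|
\le\sum_jL_j(\mathcal{L}_i+\mathcal{L}_j)A_{i,j}\le CK.
\]
Apply Lemma~\ref{lem:three} at each of the $I^*$ scales. With probability tending
to one, (a) and (\ref{eq:all}) then hold at all of them, with
\[
y_t=I^{(i)}_{t,T},\qquad f_t=\beta_i(t/T),\qquad
\lambda=K\log^2T+\max_{|i|\le I^*}M_i=T^{o(1)}.
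\]
Passing from the $\nu_p$ to a subset cannot shorten a segment or increase
$\kappa_T$. So Lemma~\ref{lem:two} applies at every scale, with $\delta=\delta_T$
and $r=\lceil\sqrt T\rceil$. Scale $i$ yields exactly one estimate within $2r$ of
each breakpoint of $\beta_i(t/T)$, and no other estimates.

Next we check that every $z_p$ is a jump of some $\beta_i$. Let $d_j$ be the jump
of $S_j$ at $z_p$, so that $\beta_i$ jumps by $\sum_jA_{i,j}d_j$. We have
$|d_j|\le L_j=O(|j|2^{-|j|})$ and $\|\Psi_{j,j}\|_2=O(2^{|j|/2})$. Hence
$F=\sum_jd_j\Psi_{j,j}$ converges absolutely in $\ell^2$, and
$\|F\|_2^2=\sum_id_i\sum_jA_{i,j}d_j$. The LSW model is identifiable: by
Theorem~1 of \citet{nason2000}, a summable spectrum $(S_j)$ is determined by the
autocovariance $\sum_jS_j\Psi_{j,j}$. As the $d_j$ are not all zero, $F\ne0$, and
so some $\beta_i$ jumps at $z_p$. This scale is among those used once $T$ is
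large.

The estimates thus form $B$ non-empty clusters, one within $2r$ of each $\nu_p$,
and each cluster has at most one member from each scale. For large $T$ we have
$4r<\Lambda_T<\delta_T-4r$, so these clusters are exactly the groups of
Section~\ref{sec:across}. If the estimates at scale $i_0$ are returned, then that
scale is represented in every group. In both branches of the rule, therefore,
the output has exactly one member from each group. \hfill$\square$

\end{document}
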